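# The Optimal Error of Convex Losses with Anchored Prototypes under Symmetric Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Prototype-anchored learning (PAL; Zhou et al., 2022) resists label noise by fixing the classifier to a regular simplex and bounding the feature norm. We determine how well any convex loss can do in this model. Suppose there are $k$ classes, the hypothesis class is arbitrary but contains a classifier of margin $\gamma\le1/40$, and labels are flipped uniformly at an unknown, possibly instance-dependent rate of at most $\eta<1-1/k$. Put $\kappa=\eta k/((1-\eta)k-1)$. The best worst-case clean error of a population risk minimizer is

$$\Theta\Big(\min\Big\{1,\frac{\kappa}{\gamma+k\gamma^3}\Big\}\Big).$$

When $\gamma\to0$, $k\gamma^2\to\infty$ and this rate tends to zero, the optimum is $(\frac{2}{3\sqrt3}+o(1))\frac{\kappa}{k\gamma^3}$, and an explicit piecewise linear loss attains it. In the same worst-case sense, the error stays $\Omega(\min\{1,\kappa/\gamma\})$ for all $k$ if one uses the softmax loss at any scale, the linear loss of PAL, or any convex loss with unanchored unit prototypes.

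## 1. Introduction

A loss for noisy labels has two jobs: it must fit the clean labels, and it must ignore the corrupted ones. For convex losses and restricted hypothesis classes, these jobs conflict.

**Robustness.** A loss is *symmetric* if its sum over all labels is constant. Uniform label noise at a constant rate does not move the minimizers of such a loss. However, a convex symmetric loss is affine.

**Fitting Ability.** An affine loss will misclassify some examples in order to enlarge the margins of others, even on clean separable data. The hinge loss avoids this, but it is far from symmetric.

Zhou et al. (2022) relax symmetry by asking only that the sum of the losses be $\lambda$-Lipschitz in the feature. For features of norm at most $B$, their Theorem 4.4 bounds the excess surrogate risk by $2\eta\lambda B/((1-\eta)k-1)$. They also show that anchoring the prototypes reduces $\lambda$ for the softmax loss. This leaves open how small the *classification error* can be made, and whether anchoring is needed to make it small. We answer both questions for convex losses, in the worst case over hypothesis classes that contain a classifier of small margin $\gamma$.

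Our contributions are the following.

- We give a convex loss whose clean error under anchoring is at most $24\kappa/(k\gamma^3)$. It does not use the noise rate. For fixed $\gamma$ and $\eta$, the error vanishes as $k$ grows.
- We prove a lower bound for all convex losses that is tight up to an absolute constant for every $k\ge2$ and $\gamma\le1/40$. We also find the exact leading constant in the many-class limit.
- We show that the factor $1/k$ needs both the anchoring and a new loss. The softmax and linear losses analyzed by Zhou et al. do not achieve it.
- For losses that treat the classes alike and $\gamma\le1/160$, we extend the lower bound to the full class of norm-bounded linear feature maps, under instance-dependent noise rates.

## 2. Related Works

### 2.1 Noise-tolerant Losses

Ghosh et al. (2017) established the noise tolerance of multiclass symmetric losses. Our noise model is their *simple non-uniform noise*. Van Rooyen et al. (2015) singled out the linear "unhinged" loss among binary convex losses, and Lemire Paquin et al. (2026) proved the multiclass uniqueness statement. When the noise rates are known exactly, the loss can instead be corrected (Natarajan et al., 2013; Patrini et al., 2017). Our loss is the maximum of a steep linear loss and the hinge loss of Crammer and Singer (2001).

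### 2.2 Lower Bounds for Convex Losses

Long and Servedio (2010) showed that random noise defeats binary convex potentials. They later showed that the unhinged loss can fail on clean data, and asked for good trade-offs between robustness and accuracy, including in the multiclass setting (Long and Servedio, 2022). Ben-David et al. (2012) compared convex losses by their worst-case error under a margin assumption, and we adopt that viewpoint.

The closest quantitative result is due to Diakonikolas et al. (2019). It is a lower bound of order $\min\{1,\eta/\gamma\}$ for convex margin losses on binary halfspaces with Massart noise. We show that under anchoring this rate persists up to $k\approx\gamma^{-2}$ classes and then improves linearly in $k$.

## 3. Preliminaries and Motivation

### 3.1 Preliminaries

**Anchored Logits.** Let $W=(w_1,\dots,w_k)$ consist of unit vectors with $w_i^\top w_j=-1/(k-1)$ for $i\ne j$. As the feature $z$ ranges over the unit ball, the logits $u=W^\top z$ range over

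$$U=\{u\in H:\|u\|^2\le k/(k-1)\},\qquad H=\{u\in\mathbb R^k:\textstyle\sum_iu_i=0\}.$$

In the *unanchored* model, each hypothesis has its own unit prototypes, in dimension at least 3. Losses are then defined on $[-1,1]^k$. We use the anchored model unless stated otherwise.

**Sample Margin.** Put $m(u,y)=u_y-\max_{j\ne y}u_j$. The clean error of a logit map $f$ is $\operatorname{err}(f)=\mathbb P[m(f(x),y)\le0]$, so ties count as errors.

**Losses and Noise.** A *convex loss* $L(u,y)$ is continuous and convex in $u$. It is *equivariant* if $L(\pi u,\pi y)=L(u,y)$ for all permutations $\pi$. Write $\bar L=\frac1k\sum_iL(\cdot,i)$.

Fix $0<\eta<1-1/k$. The label of $x$ is replaced by a uniformly chosen wrong label with probability $\eta(x)\le\eta$. With $\rho(x)=k\eta(x)/(k-1)$, the noisy risk is

$$R(f)=\mathbb E\big[(1-\rho(x))L(f(x),y)+\rho(x)\bar L(f(x))\big].$$

Put $\rho=k\eta/(k-1)$, so that $\kappa=\rho/(1-\rho)$.

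**Worst-case Error.** A *problem* consists of a clean distribution, rates $\eta(x)\le\eta$, and a class $\mathcal F$ of logit maps. The class must contain some $f^*$ with $m(f^*(x),y)\ge\gamma$ almost surely. Let $\mathcal E(L)$ be the supremum of $\operatorname{err}(\hat f)$ over all problems and all minimizers $\hat f$ of $R$ on $\mathcal F$. We study

$$\mathcal E^*=\inf_{L\text{ convex}}\mathcal E(L).$$

The loss may depend on $k$, $\gamma$ and the bound $\eta$.

**Remark.** Uncertainty about the rate is essential. Let $\Phi(u)=\max_{i\ne j}\max\{u_i,(u_i+u_j+\gamma)/2\}$. If $\eta(x)\equiv\eta$ is known, the corrected convex loss $(1-\rho)\Phi(u)-u_y$ has noisy risk $(1-\rho)\mathbb E[\Phi(f(x))-f(x)_y]$. This risk is nonnegative and vanishes exactly when $f$ has margin $\gamma$ almost surely.

### 3.2 Theoretical Motivation

The argument behind Theorem 4.4 of Zhou et al. needs only the oscillation $\operatorname{osc}\bar L=\max\bar L-\min\bar L$, which is at most $2\lambda/k$. It gives the following bound on the classification error.

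**Lemma 3.1.** *Suppose that $L\ge0$, that $L(u,y)=0$ when $m(u,y)\ge\gamma$, and that $L(u,y)\ge\gamma$ when $m(u,y)\le0$. Then every $f$ with $R(f)\le R(f^*)+\xi$ satisfies*

$$\operatorname{err}(f)\le\frac{\kappa\operatorname{osc}\bar L+(1+\kappa)\xi}{\gamma}.$$

*In particular, the hinge loss $(\gamma-m(u,y))_+$ has worst-case error at most $2\kappa/\gamma$, with or without anchoring.*

For the hinge loss, a single large logit raises the losses of all $k-1$ other labels. Anchoring offers a way around this. Anchored logits lie in a Euclidean ball, so only $O(\gamma^{-2})$ of them can have size comparable to $\gamma$ or larger. If the loss is affine whenever the logit of its label is small, then only these few labels contribute to the oscillation.

### 3.3 The Anchored Hinge Loss

Let $\gamma'=\gamma(k-1)/k$. For $b>1+\gamma$, define

$$L_b(u,y)=\max\big\{0,\ \gamma-m(u,y),\ b\,(1-u_y/\gamma')\big\}.$$

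**Theorem 3.2.** *For $0<\gamma\le1$, the loss $L_b$ is convex and*

$$\mathcal E(L_b)\le\frac{\kappa}{k\gamma}\left[\frac b{\gamma'}+\frac{b^2}{4\gamma'^2}\max_{0\le M\le1}\frac{\frac k{k-1}-M^2}{b-\gamma-M}\right].\tag{1}$$

*For $b=3$, this is at most $24\kappa/(k\gamma^3)$. For $b=2/\sqrt3$, it is $(\frac2{3\sqrt3}+o(1))\kappa/(k\gamma^3)$ as $\gamma\to0$ and $k\to\infty$.*

For example, take $k=1000$, $\gamma=1/2$, $\eta=0.4$ and $b=2$. Then (1) gives clean error below 1% for every hypothesis class that attains this margin.

## 4. Limits of PAL

### 4.1 The Optimal Rate

The better of the two hinge losses is optimal up to a constant.

**Theorem 4.1.** *For $k\ge2$ and $0<\gamma\le1/40$,*

$$10^{-5}\min\Big\{1,\frac\kappa{\gamma+k\gamma^3}\Big\}\le\mathcal E^*\le\min\Big\{1,\frac{26\kappa}{\gamma+k\gamma^3}\Big\}.$$

*The lower bound already holds for problems with two inputs, a one-parameter convex class, and a constant noise rate equal to $0$ or $\eta$.*

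The intuition for the exponent 3 is as follows. A loss that drops by $\gamma$ across the margin must have height of order 1 when a wrong logit is of order 1. Approximate symmetry forces the same height at the origin. The loss must then fall to zero within distance $\gamma$ of the origin, so it has a steep slope followed by a kink. The unit ball has room for order $\gamma^{-2}$ logits beyond this kink. The sum of the losses therefore oscillates by order $\gamma^{-2}$, while correcting an error gains only $\gamma$.

With many classes, this reasoning can be made exact.

**Theorem 4.2.** *If $\gamma\to0$, $k\gamma^2\to\infty$ and $\kappa/(k\gamma^3)\to0$, then*

$$\mathcal E^*=\Big(\frac2{3\sqrt3}+o(1)\Big)\frac{\eta}{((1-\eta)k-1)\,\gamma^3}.$$

*Thus $L_{2/\sqrt3}$ is asymptotically optimal among all convex losses.*

### 4.2 The Roles of the Loss and the Anchors

Call $L$ a *single-margin loss* if $L(u,y)=\psi(u_y-G(u_{-y}))$, where $u_{-y}$ omits coordinate $y$. Here $\psi$ is convex and nonincreasing. The function $G$ is convex, permutation invariant and coordinatewise nondecreasing, with $G(0)=0$ and $G(q+t\mathbf 1)=G(q)+t$.

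This family contains the hinge loss and the negative-signed sample logit loss of Zhou et al. It also contains the softmax loss with any scale $s>0$ and any common margin $\alpha$, through

$$G(q)=\frac1s\log\Big(\frac1{k-1}\sum_je^{sq_j}\Big),\qquad\psi(t)=\log\big(1+(k-1)e^{-st-\alpha}\big).$$

**Theorem 4.3.** *Let $k\ge2$ and $0<\gamma\le1/40$. The worst-case error is at least $10^{-3}\min\{1,\kappa/\gamma\}$ for*

1. *every single-margin loss in the anchored model;*
2. *every convex loss in the unanchored model.*

By Lemma 3.1, both bounds are tight up to a constant. For fixed $\gamma$ and $\eta$, anchoring therefore improves the optimal error by a factor of order $k$. No softmax scale chosen from $k$, $\gamma$ and $\eta$ obtains this gain.

### 4.3 Linear Feature Maps

The problems above use specially chosen hypothesis classes. With instance-dependent rates, the same limits hold for a standard class.

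**Theorem 4.4.** *Let $k\ge2$ and $0<\gamma\le1/160$, and let $L$ be an equivariant convex loss. Take inputs in the unit ball of $\mathbb R^{2(k-1)}$ and*

$$\mathcal F=\{x\mapsto W^\top\Theta x:\|\Theta\|_{\rm op}\le1\}.$$

*There is a finitely supported, class-balanced problem with a minimizer of error at least $10^{-7}\min\{1,\kappa/(\gamma+k\gamma^3)\}$. For a single-margin loss, this bound can be replaced by $10^{-4}\min\{1,\kappa/\gamma\}$.*

## 5. Conclusion

With many classes, anchored prototypes allow a convex loss to be nearly symmetric while still enforcing a margin. For small margins, we found the optimal error up to a constant, and we found the constant in the many-class limit. The results concern population risk, separable clean data and noise spread uniformly over the wrong labels. They do not restrict nonconvex losses or procedures that estimate the noise. The optimal rate for unevenly spread noise remains open.

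## Appendix A. Proof for Theorems and Lemmas

### A.1 Proof for Lemma 3.1

Since $L(f^*(x),y)=0$ almost surely,

$$(1-\rho)\gamma\operatorname{err}(f)\le\mathbb E[(1-\rho(x))L(f(x),y)]\le\xi+\mathbb E\big[\rho(x)(\bar L(f^*(x))-\bar L(f(x)))\big]\le\xi+\rho\operatorname{osc}\bar L.$$

Divide by $(1-\rho)\gamma$.

On $[-1,1]^k$, the hinge loss satisfies $\gamma+u_{i+1}-u_i\le L(u,i)\le\gamma+2$, with indices taken modulo $k$. Hence $\gamma\le\bar L\le\gamma+2$. ∎

### A.2 Proof for Theorem 3.2

The loss is a maximum of affine functions, so it is convex. If $m(u,y)\ge\gamma$, then $ku_y=\sum_j(u_y-u_j)\ge(k-1)\gamma$, so $L_b(u,y)=0$. Thus Lemma 3.1 applies.

Put $r_i=L_b(u,i)-b(1-u_i/\gamma')\ge0$. Since $u\in H$, we have $\bar L_b(u)=b+\frac1k\sum_ir_i$. Suppose the largest logit is $u_1=M\in[0,1]$. Then $r_1\le b/\gamma'$. For $i\ne1$,

$$r_i=\big((b/\gamma'-1)u_i-(b-\gamma-M)\big)_+\le\frac{b^2u_i^2}{4\gamma'^2(b-\gamma-M)},$$

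because $(s-t)_+\le s^2/(4t)$ for $t>0$. Summing and using $\sum_{i\ne1}u_i^2\le\frac k{k-1}-M^2$ proves (1).

For $b=3$, we have $\gamma'\ge\gamma/2$ and $b-\gamma-M\ge1$. The bracket in (1) is then at most $6/\gamma+18/\gamma^2\le24/\gamma^2$.

For $b=2/\sqrt3$, we have $b(b-M)-(1-M^2)=(M-1/\sqrt3)^2$. The maximum in (1) therefore tends to $b$, and $b^3/4=2/(3\sqrt3)$. ∎

### A.3 A Lemma for the Lower Bounds

From now on, a vector $q\in\mathbb R^k$ used as logits stands for its projection $\tilde q$ onto $H$. Projection preserves margins and does not increase norms. Write $\ell=L(\cdot,1)$ and $\ell_t=\ell+t\bar L$. If $L$ is equivariant, then $\bar L$ is convex and permutation invariant, so its minimum on $H$ is $\bar L(0)=\ell(0)$.

Call $q$ *admissible* if $\max_iq_i-\min_iq_i\le0.7$ and $\|\tilde q\|\le1$. In the unanchored model, omit the norm condition. Define the admissible points

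$$u^\circ=(\tfrac12-3\gamma)e_1+\tfrac12e_2,\qquad v^\circ=(\tfrac12+\gamma)e_1+\tfrac12e_2,\qquad p^\circ=\tfrac12(u^\circ+v^\circ).$$

Their margins for label 1 are $-3\gamma$, $\gamma$ and $-\gamma$, respectively. Consider the condition

$$\ell_t\Big(\frac{u+v}2\Big)-\ell_t(u)<\delta\,[\ell_t(u^\circ)-\ell_t(p^\circ)]\tag{2}$$

for both $t\in\{0,\kappa\}$ and all admissible $u,v$ with $m(v,1)\ge\gamma$.

**Lemma A.1.** *Let $\gamma\le1/40$ and $0<\delta\le1/100$. If an equivariant convex loss satisfies (2), then*

$$\delta\ge\frac{\kappa}{34000(\gamma+k\gamma^3)}.$$

*In the unanchored model, or for a single-margin loss, $\delta\ge\kappa/(308\gamma)$.*

*Proof.* Taking $u=v$ in (2) shows that $a:=\ell(u^\circ)-\ell(p^\circ)>0$. Add a constant to $L$ so that $\ell(2\gamma e_1)=0$. Put $A=\ell(0)$ and $\beta=\delta a/\gamma$. We will use the identity

$$u^\circ=(1-\theta)p^\circ+\theta\,\frac{e_2}2,\qquad\theta=\frac{2\gamma}{1/2-\gamma}\le\frac{9\gamma}2.\tag{3}$$

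*Step 1: $L\ge-\beta$ at admissible points.* Let $q$ be admissible and let $p=2\gamma e_1$. The points $u=p+\gamma(q-p)$ and $v=p-\gamma(q-p)$ are admissible, and $m(v,1)\ge2\gamma-0.7\gamma\ge\gamma$. By (2) and convexity, $-\delta a<\ell(u)\le\gamma\ell(q)$. Equivariance gives the claim for the other labels.

*Step 2: $\bar L$ is nearly constant.* Put

$$\omega=\frac{3\delta}\kappa\big[2a+\kappa(\bar L(u^\circ)-\bar L(p^\circ))\big].$$

Suppose that $m(q,1)\ge3\gamma$ and that $4q/3$ is admissible. Add the instances $(t,u,v)=(\kappa,2q/3,4q/3)$ and $(0,q,q/3)$ of (2). The terms in $\ell$ on the left cancel, leaving $\bar L(q)-\bar L(2q/3)\le\omega/3$. By convexity,

$$0\le\bar L(q)-A\le\omega.\tag{4}$$

This applies to $q=e_1/2$. Since $\bar L(e_2/2)=\bar L(e_1/2)$ and $\bar L(p^\circ)\ge A$, identity (3) gives $\bar L(u^\circ)-\bar L(p^\circ)\le\theta\omega$. Hence $\kappa\omega\le6\delta a+3\delta\theta\kappa\omega$, and so

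$$\kappa\omega\le7\delta a.\tag{5}$$

*Step 3: the loss is high at the origin.* By (3) and convexity, $a\le\theta(\ell(e_2/2)-\ell(p^\circ))$. Step 1 then gives $\ell(e_2/2)\ge2a/(9\gamma)-\beta$. Equivariance gives

$$\bar L(e_1/2)=\tfrac1k\ell(e_1/2)+(1-\tfrac1k)\ell(e_2/2).\tag{6}$$

Combining these facts with (4) and Step 1,

$$A\ge\frac a{9\gamma}-\beta-\omega.\tag{7}$$

*Step 4: many labels pass the kink at once.* Let $n=\lfloor\min\{k/2,1/(216\gamma^2)\}\rfloor\ge1$. In the unanchored model, let $n=\lfloor k/2\rfloor$ instead. Put

$$q=8\gamma(e_1+\dots+e_n)+3\gamma e_1.$$

Then $m(q,1)\ge3\gamma$. The entries of $4q/3$ lie in $[0,44\gamma/3]$, and $\|4q/3\|^2\le216n\gamma^2$. Thus (4) applies to $q$.

Average a subgradient of $\ell|_H$ at $0$ over the permutations that fix 1. By equivariance, this gives a number $c$ with $L(u,i)\ge A-c\tilde u_i$ for all $u$ and $i$.

Suppose $A\ge0$. Evaluating at $u=2\gamma e_1$ and $i=1$ shows that $c\ge A/(2\gamma)$. Also $\sum_{i\le n}\tilde q_i=(1-n/k)(8n+3)\gamma\ge4n\gamma$. Every summand below is nonnegative, so we may keep only those with $i\le n$:

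$$k\omega\ge\sum_{i=1}^k[L(q,i)-A+c\tilde q_i]\ge n(-\beta-A)+2nA=n(A-\beta).$$

The resulting inequality $k\omega\ge n(A-\beta)$ is trivial if $A<0$. Together with (7), it gives

$$(1+k/n)\,\omega\ge\frac a{9\gamma}-2\beta\ge\frac a{11\gamma}.$$

By (5), $\delta\ge\kappa/(77\gamma(1+k/n))$. Now $1+k/n\le432(1+k\gamma^2)$ in the anchored model, and $1+k/n\le4$ in the unanchored model. This proves the claims for general losses.

*Step 5: single-margin losses.* Let $G_0=G(\frac12,0,\dots,0)\in[0,\frac12]$. Then $\ell(te_1)=\psi(t)$ and $\ell(te_1+e_2/2)=\psi(t-G_0)$. In particular,

$$a=\psi(s)-\psi(s+2\gamma),\qquad s=\tfrac12-3\gamma-G_0\ge-3\gamma.$$

Condition (2) with $t=0$, $u=3\gamma e_1$ and $v=\gamma e_1$ gives $\psi(2\gamma)-\psi(3\gamma)<\delta a$. If $s\ge2\gamma$, convexity would give $a\le2\delta a$, which is false. Hence $G_0>\frac12-5\gamma$.

Put $\mu=(\psi(-3\gamma)-\psi(-\gamma))/(2\gamma)$. Since $s\ge-3\gamma$, convexity gives $\mu\ge a/(2\gamma)$. Convexity, monotonicity and Step 1 give

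$$\psi(-G_0)-\psi(0)\ge(G_0-\gamma)\mu,\qquad\psi(0)-\psi(\tfrac12)\le2\gamma\mu+\beta.$$

By (4) and (6),

$$\omega\ge\tfrac12\big[(\tfrac12-8\gamma)\mu-\beta\big]\ge0.07\,a/\gamma.$$

Then (5) yields $\delta\ge\kappa/(100\gamma)$. ∎

### A.4 Proof for Theorems 4.1 and 4.3

Lemma 3.1 and Theorem 3.2 give

$$\mathcal E^*\le\min\Big\{\frac{2\kappa}\gamma,\frac{24\kappa}{k\gamma^3}\Big\}\le\frac{26\kappa}{\gamma+k\gamma^3}.$$

For the lower bounds, let $\varepsilon$ be the claimed value and put $\delta=\varepsilon/(1-\varepsilon)\le2\varepsilon$. Fix admissible $u,v$ with $m(v,1)\ge\gamma$. Take two inputs $x_1,x_2$, with masses $\varepsilon$ and $1-\varepsilon$, both with clean label 1. Let $\mathcal F=\{f_s:0\le s\le1\}$, where

$$f_s(x_1)=(1-s)u^\circ+sv^\circ,\qquad f_s(x_2)=(1-s)u+sv.$$

Then $f_1$ has margin at least $\gamma$, and every $f_s$ with $s\le1/2$ misclassifies $x_1$.

In the anchored model, these logits lie in $U$. In the unanchored model, their projected entries are at most $0.7<1/\sqrt2$ in absolute value. To realize them, take the features of $x_1,x_2$ to be the first two basis vectors. Give $w_i$ the first two coordinates $f_s(x_1)_i$ and $f_s(x_2)_i$, and use a third coordinate to make it a unit vector.

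Suppose that every minimizer has error below $\varepsilon$ in all these problems and their relabelings, at both constant rates $0$ and $\eta$. The function $s\mapsto R(f_s)$ is convex and has no minimizer in $[0,1/2]$. Hence $R(f_{1/2})<R(f_0)$, which is exactly (2).

The relabeled problems give (2) for each loss $L(\pi\cdot,\pi\cdot)$. Since (2) is linear in the loss, it holds for their average. This average is equivariant, and it equals $L$ when $L$ is a single-margin loss. Lemma A.1 now contradicts $\delta\le2\varepsilon$ in each case. ∎

### A.5 Proof for Theorem 4.2

Theorem 3.2 gives the upper bound. For the lower bound, suppose that along a subsequence there are convex losses with $\mathcal E(L)<\varepsilon:=C\kappa/(k\gamma^3)$, for a fixed $C>0$. We show that $C\ge2/(3\sqrt3)$. Put $\delta=\varepsilon/(1-\varepsilon)=o(1)$.

Take two inputs with masses $\varepsilon,1-\varepsilon$ and label 1. Take two hypotheses, whose logits on these inputs are $(p,u)$ and $(\gamma e_1,v)$. Here $p,u,v\in U$, $m(p,1)\le0$ and $m(v,1)\ge\gamma$. The first hypothesis cannot be a minimizer, so

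$$\ell_t(v)-\ell_t(u)<\delta[\ell_t(p)-\ell_t(\gamma e_1)],\qquad t\in\{0,\kappa\}.\tag{8}$$

Only (8) is used below. By averaging as in A.4, we may assume that $L$ is equivariant.

Normalize $\ell(\gamma e_1)=0$. Taking $u=v$ in (8) shows that $\ell(p)>0$ whenever $m(p,1)\le0$. Rescale $L$ so that the minimum of $\ell$ on the compact set $\{p\in H:m(p,1)\le0,\ \|p\|\le1/2\}$ equals $\gamma$. Let $p^*$ attain it. Using (8) with $t=0$ and $p=p^*$ gives

$$|\ell(v)|\le\delta\gamma\quad\text{whenever }m(v,1)\ge\gamma.\tag{9}$$

*Step 1: the loss dominates a hinge.* Let $\|q\|\le1$ and $D=q_j-q_1\ge3\gamma$. The point $\frac\gamma{\gamma+D}q+\frac D{\gamma+D}\gamma e_1$ has equal coordinates $1$ and $j$, and norm at most $1/2$. Its loss is therefore at least $\gamma$. Convexity gives

$$\ell(q)\ge\gamma+D.\tag{10}$$

*Step 2: $\bar L$ is nearly constant.* Let

$$\omega=\max\{\bar L(v)-\bar L(\gamma e_1):v\in U,\ m(v,1)\ge\gamma\}.$$

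Add $\gamma$ to a largest entry of $p^*$ and subtract $\gamma$ from a smallest entry with a different index. The resulting vector lies in $U$ and has margin at least $\gamma$ for some label. Moreover, $p^*$ is a convex combination of this vector and the vector with these two entries exchanged. Hence $\bar L(p^*)-\bar L(\gamma e_1)\le\omega$.

Use (8) with $t=\kappa$, $p=p^*$ and $u=\gamma e_1$. Together with (9), it gives $\kappa\omega\le\delta\gamma+\delta(\gamma+\kappa\omega)$. Thus $\kappa\omega=O(\varepsilon\gamma)$, so $\omega=O(1/(k\gamma^2))=o(1)$. Substituting into (8),

$$\ell_\kappa(v)-\ell_\kappa(u)\le(1+o(1))\varepsilon\gamma\quad\text{for all }u,v\in U\text{ with }m(v,1)\ge\gamma.\tag{11}$$

Put $M=1/\sqrt3$ and $A=\ell(Me_2)$. By (10), $A\ge M$. The function $s\mapsto\bar L(se_1)$ is nondecreasing on $[0,1]$, so $0\le\bar L(e_1)-\bar L(Me_1)\le\omega$. Also $\bar L(se_1)=\frac1k\ell(se_1)+(1-\frac1k)\ell(se_2)$. With (9), these facts give

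$$\ell(e_2)=A+o(1)=(1+o(1))A.\tag{12}$$

*Step 3: the slope at $u=Me_1$.* For $i\ne1$, average a subgradient of $L(\cdot,i)$ at $u$ over the permutations that fix $1$ and $i$. By equivariance, there is a number $c$, independent of $i$, such that

$$L(u+h,i)\ge A-ch_i\tag{13}$$

whenever $h\in H$, $h_1=0$ and $\|u+h\|\le1$.

Let $\mathbf 1'=e_2+\dots+e_k$ and $r=(1-M)\gamma$, and take $h=r(e_i-\mathbf 1'/(k-1))$. Up to a multiple of $\mathbf 1$,

$$u+h=M'e_1+(1-M')\,se_i,\qquad M'=M+\frac r{k-1},\quad s=\frac r{1-M'}\in[\gamma,1].$$

Convexity, (9) and (12) give $L(u+h,i)\le(M+o(1))A$. Since $h_i=(1-o(1))(1-M)\gamma$, inequality (13) yields

$$c\ge(1-o(1))A/\gamma.\tag{14}$$

*Step 4: the extremal logit vector.* Fix $\theta>1$. Let $n=\lfloor2/(3\theta^2\gamma^2)\rfloor$, which is $o(k)$. Put

$$h=\theta\gamma\Big(e_2+\dots+e_{n+1}-\frac n{k-1}\mathbf 1'\Big),\qquad v=u+h.$$

Then $\|v\|^2\le\frac13+\frac23=1$, and eventually $m(v,1)\ge\gamma$. Averaging $v$ over the permutations that fix 1 gives $u$, so $\ell(v)\ge\ell(u)$.

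For $2\le i\le n+1$, inequality (14) eventually gives $ch_i\ge A$, and (10) gives $L(v,i)\ge M-\theta\gamma$. For the remaining $i\ne1$, use (13). Since $\sum_ih_i=0$,

$$k(\bar L(v)-\bar L(u))\ge\sum_{i\ne1}[L(v,i)-A+ch_i]\ge n(M-\theta\gamma)=\frac{2-o(1)}{3\sqrt3\,\theta^2\gamma^2}.$$

By (11) and $\ell(v)\ge\ell(u)$, the left side is at most $(C+o(1))/\gamma^2$. Hence $C\ge2/(3\sqrt3\,\theta^2)$. Let $\theta\downarrow1$. ∎

### A.6 Proof for Theorem 4.4

Let $\varepsilon$ be the claimed bound. Suppose that every minimizer of every problem of the stated kind has error below $\varepsilon$.

Shrinking the inputs by the factor $\sqrt{(k-1)/k}$ lets us identify $\mathcal F$ with the maps $T=(T_1,T_2):H\oplus H\to H$ of operator norm at most 1, acting on inputs of norm at most 1. The class contains $\hat T=(I,0)$ and $T^*=(\frac12I,\frac{\sqrt3}2I)$.

For any linear map $Q$ on $H$ and a uniform permutation $\pi$,

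$$\mathbb E_\pi[\pi Q\pi^{-1}]=\frac{\operatorname{tr}Q}{k-1}I.\tag{15}$$

Indeed, after extension by zero on $\mathbf 1$, the average has constant diagonal entries and constant off-diagonal entries.

*Step 1: building problems from orbits.* An *atom* is a tuple $(u,v,r,g)$ such that

- $u,v\in H$ have norm at most $1/2$, and $m(v,1)\ge\gamma$;
- $r\in\{0,\rho\}$;
- $g\in H$ is a subgradient of $(1-r)\ell+r\bar L$ at $u$.

An atom is *bad* if $m(u,1)\le0$. The atoms and the bad atoms form compact sets, because $u$ stays in a compact subset of the relative interior of $U$.

Put $u'=(2v-u)/\sqrt3$ and $x=(u,u')$. Then $\|x\|\le1$, $\hat Tx=u$ and $T^*x=v$. Associate with the atom the distribution of $(\pi x,\pi(1))$ for uniform $\pi$, with noise rate $r(k-1)/k$. Any finite mixture of these distributions is a class-balanced problem, separated by $T^*$. If an input occurs more than once, its noise rates are averaged.

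Let $V=(\langle g,u\rangle,\langle g,u'\rangle)$. By (15), the atom contributes $(V_1I,V_2I)/(k-1)$ to a subgradient of $R$ at $\hat T$. If the mean of $V$ under a mixture is $(-\mu,0)$ with $\mu\ge0$, then for every $T\in\mathcal F$,

$$R(T)-R(\hat T)\ge\mu\Big(1-\frac{\operatorname{tr}T_1}{k-1}\Big)\ge0.$$

So $\hat T$ is a minimizer, and its error is the mass of the bad atoms.

*Step 2: separation.* Let $K$ be the convex hull of the vectors $\varepsilon V^b+(1-\varepsilon)V$, where $V^b$ comes from a bad atom and $V$ from any atom. The set $K$ is compact, and by Step 1 it misses the closed ray $\{(-\mu,0):\mu\ge0\}$. Strict separation gives $\sigma\ge0$ and $\tau\in\mathbb R$ such that $-\sigma V_1+\sqrt3\,\tau V_2$ is negative on $K$. On an atom, this functional equals

$$\langle g,\,2\tau v-(\sigma+\tau)u\rangle.$$

We claim that $\tau>0$. Let $g$ be a subgradient of $\ell$ at $0$. If $\langle g,e_1\rangle\ge0$, then $s\mapsto\ell(s\gamma e_1)$ has a minimizer $s_0\le0$ on $[-1,1]$. Consider the clean problem on the orbit of the input $(\gamma\tilde e_1,0)$ with label 1, which $\hat T$ separates with margin $\gamma$. By Jensen's inequality and (15), $(s_0I,0)$ minimizes its risk. This map has error 1, a contradiction. Hence $\langle g,e_1\rangle<0$. The vector $V$ of the bad atom $(0,\gamma\tilde e_1,0,g)$ lies in $K$, so $2\tau\gamma\langle g,e_1\rangle<0$ and $\tau>0$.

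Put $\nu=2\tau/(\sigma+\tau)\in(0,2]$. For every bad atom $(u^b,v^b,r^b,g^b)$ and every atom $(u,v,r,g)$,

$$\varepsilon\langle g^b,\nu v^b-u^b\rangle+(1-\varepsilon)\langle g,\nu v-u\rangle<0.\tag{16}$$

*Step 3: reduction to Lemma A.1.* Define $L'(q,y)=L(\nu q/4,y)$. This loss is convex and equivariant, and it is a single-margin loss if $L$ is.

Let $u,v$ be admissible with $m(v,1)\ge4\gamma$, and put $p=(u+v)/2$. For $r\in\{0,\rho\}$, choose an atom $(\nu p/4,\,v/4,\,r,\,g)$, and put $t=r/(1-r)$. Since $p-u=v-p$, the subgradient inequality gives

$$(1-r)[\ell'_t(p)-\ell'_t(u)]\le\langle g,\ \nu v/4-\nu p/4\rangle,$$

where $\ell'_t$ is formed from $L'$. Do the same for the points $u^\circ,v^\circ$ defined with margin $4\gamma$. Their atom is bad.

Substituting both inequalities into (16) shows that $L'$ satisfies (2) with margin $4\gamma\le1/40$ and $\delta=\varepsilon/(1-\varepsilon)\le2\varepsilon$. Lemma A.1 gives

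$$\delta\ge\frac{\kappa}{64\cdot34000\,(\gamma+k\gamma^3)}$$

in general, and $\delta\ge\kappa/(1232\gamma)$ for a single-margin loss. Each bound contradicts the corresponding choice of $\varepsilon$. ∎
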